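# A Sharp Degree Threshold for Datamodel Teachers in Nurture-then-Nature Teaching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Nurture-then-Nature teaching, a teacher gives a learner $B$ examples, after which nature adds $n$ i.i.d. examples. The known instance-aware teacher fits a linear datamodel and is optimal when the learner's risk is exactly linear. We determine what degree a polynomial datamodel needs once this assumption is dropped. Our teachers see population least-squares fits under subsampling schemes that treat equally likely inputs alike, and may process these fits in any way.

Let nature be uniform on $N\ge 9B^2/\epsilon^2$ inputs, and put $q=(1-1/N)^n$. The least degree that permits $\epsilon$-optimal teaching of every learner is
$$\Lambda=B\min\{1,2q\},$$
up to an additive $O\big(\sqrt{\Lambda\log(B/\epsilon)}+\log(B/\epsilon)\big)$. Below this window, every such teacher leaves some monotone learner with risk at least $1-\epsilon$, although $B$ examples could give risk zero. For fixed $q>1/2$ and a sufficiently large pool, the least degree is exactly $B$ when $\epsilon<1/3$. The upper bound extends to every input distribution. The lower bound extends to distributions with enough inputs of equal mass.

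## 1 INTRODUCTION

Machine Teaching asks for a dataset that leads a learner to a target concept (Goldman & Kearns, 1995). The paper *Optimal Dataset Design for Nurture-then-Nature Teaching*, cited below as [NtN], studies a two-phase version. The teacher supplies at most $B$ examples, and the learner then receives $n$ examples from an environment $P$.

For a teacher who knows $P$, Theorem 6 of [NtN] gives a simple rule. Fit a linear datamodel with weights $w_x$, and teach the $B$ inputs with the smallest values of $w_x(1-P_x)^n$. The guarantee assumes that the risk is exactly linear in the indicator vector of the dataset. The limits of linearity and the use of non-linear datamodels are left there as an open direction.

Linearity excludes lessons that only work together. For example, the teaching sets for halfspaces in [NtN] remove a subspace only when all their examples are present. A datamodel of degree $k$ can record interactions among $k$ lessons, so one may expect degree $B$ to be needed. On the other hand, nature supplies some of the lessons by itself, and a lower degree may then suffice. This leads to our question:

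*What degree must a datamodel have to support near-optimal teaching of every learner?*

The answer depends on the same numbers $q_x=(1-P_x)^n$ that appear in the linear rule. Define the **load** of a teaching set $T$ by
$$\Lambda(T)=\sum_{x\in T}\min\{1,2q_x\}.\tag{1}$$
For population datamodels fitted under symmetric subsampling (Section 3), we prove the following.

1. **Below the load, datamodels can reveal nothing useful.** If each input of $T$ has enough companions of equal mass, then no use of datamodels of degree slightly below $\Lambda(T)$ can compete with all sets of that load. This holds for monotone learners, and for version space learners with a randomly drawn hypothesis class.

2. **Above the load, no realizability assumption is needed.** For every $P$ and every learner with risk in $[0,1]$, a degree slightly above $\Lambda(T)$ determines the final risk of $T$ to within $\epsilon$.

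3. **Substituting the datamodel for the risk is suboptimal.** Consider uniform $P$, a Poisson number of nature examples, $q<1/2$, and a datamodel fitted under nature's own law. The substitution method of [NtN] then has a strictly larger threshold. The ratio of the two thresholds tends to $e/2$ as $q\to0$.

## 2 RELATED WORKS

Datamodels were introduced by Ilyas et al. (2022) and applied to dataset selection by Engstrom et al. (2024). Saunshi et al. (2023) expressed linear datamodels through biased Fourier coefficients and gave examples in which group influences do not add up linearly. Hu et al. (2024) showed that greedy influence-based subset selection can fail already for linear regression. These failures concern particular uses of first-order scores. Our lower bound covers every use of the fitted models, up to a degree at which we also prove success. We know of no earlier threshold of this kind for teaching or dataset selection. The limits on optimization from samples due to Balkanski et al. (2017) have a different source, namely a bounded number of samples.

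The closest mathematical work concerns the probability that $k$-wise independent bits are all one. For $m$ bits of mean $p$ and even $k$, Benjamini et al. (2012) bound it by $p^m/\Pr[\mathrm{Bin}(m,1-p)\le k/2]$. The squared kernel in our upper bound is the classical moment-problem device behind that result. Peled et al. (2011) prove an approximate converse, for nonnegative polynomials, equal marginals and $k\le c\,mp(1-p)$. We need signed polynomials, unequal marginals and degrees close to the threshold, so we prove the required inequality directly.

For equal marginals, passing to generating functions gives a weighted approximation problem on a disc. Its asymptotic threshold is due to Pritsker & Varga (1998) and corresponds to our constant $2q$. Converting a polynomial inequality into a hard function is the standard method of dual polynomials (Bun & Thaler, 2022). None of these results is needed as a black box below.

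## 3 PROBLEM FORMULATION

### 3.1 THE LEARNER AND THE ENVIRONMENT

Let $\mathcal X$ be a pool of $N$ inputs with distribution $P$, labeled by a binary target $h^*$. As in the datamodel setting of [NtN], a learner is described by its risk function $f:2^{\mathcal X}\to[0,1]$. Here $f(S)$ is the expected risk after training on the set $S$. The learner is **monotone** if $S\subseteq S'$ implies $f(S')\le f(S)$.

Nature draws $n$ independent inputs from $P$. We write $D$ for the set of inputs drawn and $q_x=\Pr[x\notin D]$. The teacher wants to minimize
$$F(T)=\mathbb E\,f(T\cup D)\qquad\text{over }|T|\le B.\tag{2}$$
Where explicitly stated, we also consider a **Poisson horizon**, in which the number of draws is Poisson with mean $n$. The events $x\notin D$ are then independent, with $q_x=e^{-nP_x}$. Throughout, $0<\epsilon<1/2$.

### 3.2 THE TEACHER

A polynomial on datasets means a real polynomial in the indicators $\mathbb 1[x\in S]$. A **sampling scheme** is a distribution $\nu$ on $2^{\mathcal X}$. It is **symmetric** if it is invariant under every permutation of $\mathcal X$ that preserves $P$. Examples are uniform subsets of a fixed size (used in [NtN]), independent subsampling at any common rate, and the law of $D$.

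The **degree-$k$ datamodel** under $\nu$ is the orthogonal projection of $f$ in $L^2(\nu)$ onto the polynomials of degree at most $k$. Knowing it is equivalent to knowing the moments
$$\mathbb E_{S\sim\nu}\big[f(S)\,\mathbb 1[I\subseteq S]\big],\qquad |I|\le k.\tag{3}$$

**Definition 1** (Degree-$k$ teacher). *A degree-$k$ teacher is a possibly randomized rule with unlimited computation. It knows $P,h^*,n,B$. Its information about $f$ consists of the moments (3) for all symmetric schemes. It is $\epsilon$-optimal for $f$ if its output $T'$ has size at most $B$ and $\mathbb E F(T')\le\min_{|T|\le B}F(T)+\epsilon$.*

**Remark 1.** The moments (3) determine the least-squares objective up to an additive constant. They therefore also determine the Lasso and ridge fits. In particular, the teacher of [NtN], with its regression solved at the population level, is a degree-one teacher.

### 3.3 THE DEGREE THRESHOLD

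For a uniform environment, our results take the following form.

**Theorem 1.** *Let $P$ be uniform, $q=(1-1/N)^n$ and $\Lambda=B\min\{1,2q\}$.*

1. *If $k\ge\Lambda+4\sqrt{\Lambda\ln(2/\epsilon)}+8\ln(2/\epsilon)$, some degree-$k$ teacher is $\epsilon$-optimal for every learner. If $k\ge B$, some degree-$k$ teacher is exactly optimal for every learner.*

2. *If $N\ge9B^2/\epsilon^2$ and $1\le k\le\Lambda-7\sqrt{\Lambda\ln(6B/\epsilon)}$, every degree-$k$ teacher has expected risk at least $1-\epsilon$ on some monotone learner whose optimal risk is zero.*

3. *If $q>1/2$ and $N\ge B\lceil B/(\epsilon(q-1/2)^2)\rceil$, every degree-$(B-1)$ teacher has expected risk at least $(1-\epsilon)/2$ on some learner whose optimal risk is zero.*

**Remark 2.** The threshold stays at $B$ until $n\approx N\ln2$, and then decays as $2Be^{-n/N}$. In the setting of part 2, linear datamodels fail whenever $Bq\ge C\log(B/\epsilon)$, for an absolute constant $C$. No teacher can gain more than $Bq$, because $F(\emptyset)-F(T)\le\Pr[T\not\subseteq D]\le Bq$. So the failure lasts until nature is expected to miss only logarithmically many of the teacher's examples.

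## 4 TEACHING BELOW THE THRESHOLD

Let $Y_1,\dots,Y_B\subseteq\mathcal X$ be disjoint **groups** of $M$ inputs each, with $P$ constant on each group. Write $q_i$ for the value of $q_x$ on $Y_i$. A **transversal** contains one input from each group. All transversals have the same load $\Lambda=\sum_i\min\{1,2q_i\}$.

**Theorem 2.** *Suppose that $M\ge8B/\epsilon^2$ and*
$$1\le k\le\Lambda-4\sqrt{\Lambda\ln(16BM/\epsilon)}.$$
*Consider any degree-$k$ teacher, and allow its output $T'$ to have size up to $M$. For either the fixed or the Poisson horizon, both statements below hold.*

1. *There is a monotone learner for which some transversal has risk zero, while $\mathbb EF(T')\ge1-\epsilon$.*

2. *There is a version space learner, with a hypothesis class drawn at random before training and scored by its worst surviving hypothesis, for which some transversal has risk zero, while*
$$\mathbb EF(T')\ge\mathbb E\,P\big(\mathcal X\setminus(T'\cup D)\big)-\epsilon.$$

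A consistent learner can err only on inputs it has not seen. The risk in part 2 is therefore within $\epsilon$ of the largest possible.

The hard learner succeeds as soon as it has seen a hidden transversal. We cancel the trace of this event in every degree-$k$ moment by perturbing the risk on the other datasets. Lemma 6 shows that, below the load, a very small perturbation suffices, small enough to preserve monotonicity. The proof is in Appendices A.1 and A.2.

If nature misses most of each group and monotonicity is not required, the lower bound becomes exact.

**Theorem 3.** *Suppose that all $q_i\ge1/2+\gamma$ for some $\gamma>0$, and that $M\ge B/(\epsilon\gamma^2)$. For either horizon, every degree-$(B-1)$ teacher with budget $B$ has expected risk at least $(1-\epsilon)/2$ on some learner for which a transversal has risk zero.*

## 5 TEACHING ABOVE THE THRESHOLD

### 5.1 TEACHING BY REWEIGHTING

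Our teacher reweights a sampling scheme by a nonnegative polynomial $W$ of degree at most $k$. The ratio $\mathbb E_\nu[Wf]/\mathbb E_\nu[W]$ is determined by (3). We choose $W$ so that almost all the weight falls on datasets containing $T$.

**Theorem 4.** *Let $P$ be arbitrary and $L=\ln(2/\epsilon)$. Suppose that*
$$k\ge\min\Big\{|T|,\ \Lambda(T)+4\sqrt{\Lambda(T)L}+8L\Big\}.\tag{4}$$
*Then a degree-$k$ teacher can compute $\widehat F(T)$ such that $|\widehat F(T)-F(T)|\le\epsilon/2$ for every learner. The error is zero if $k\ge|T|$.*

*For uniform $P$, the only schemes needed are uniform subsets of each fixed size. For a Poisson horizon and arbitrary $P$, the single scheme given by the law of $D$ suffices.*

The teacher minimizes $\widehat F$ over the sets of size at most $B$ that satisfy (4). Its risk is within $\epsilon$ of that of the best such set. The proof is in Appendix A.3.

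**Remark 3.** If all masses of $P$ are distinct, every scheme is symmetric and the fixed-horizon statement is trivial. The Poisson statement uses one scheme and does not have this degeneracy.

### 5.2 TEACHING BY SUBSTITUTION

The direct extension of the method of [NtN] fits a degree-$k$ datamodel $\hat f$ and minimizes $F_k(T)=\mathbb E\hat f(T\cup D)$ over $|T|\le B$. We call this the **substitution teacher**.

Fix $q\in(0,1/2)$ and put $p=1-q$. Let $\kappa(q)$ be the unique root in $(0,1)$ of the strictly concave function
$$\phi(\alpha)=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)-\alpha\ln(p/q).$$

**Theorem 5.** *Let $P$ be uniform on $N\ge2B$ inputs, with a Poisson horizon and $e^{-n/N}=q$. Fit an unregularized datamodel of degree $k=\lfloor\alpha B\rfloor$ under the law of $D$. Keep $q$, $\epsilon$ and $\alpha\in(0,1)$ fixed, and let $B$ be sufficiently large.*

1. *If $\alpha>\kappa(q)$, the substitution teacher is $e^{-\Omega(B)}$-optimal for every learner.*

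2. *If $\alpha<\kappa(q)$, it has risk at least $1-2\epsilon$ on some learner whose optimal risk is at most $\epsilon$.*

*Moreover, $\kappa(q)>2q$, and $\kappa(q)/q\to e$ as $q\to0$.*

Thus, for $2q<\alpha<\kappa(q)$, the fitted model contains enough information to teach well, but substitution can fail to use it. The proof is in Appendix A.4.

## 6 LIMITATIONS & CONCLUSION

For a uniform environment on a large pool, polynomial datamodels support teaching of arbitrary learners from degree about $B\min\{1,2q\}$ onward, and not before. A structural assumption such as the linearity in [NtN] therefore cannot be replaced by monotonicity, by other subsampling rates, or by a better optimizer.

The results concern the information in population fits. The upper bound claims no efficiency in running time or in the number of training runs. The lower bounds do not cover neural datamodels or teachers that inspect individual training runs. The hard learners are constructed for the purpose, and we do not know the threshold for a version space learner with a single fixed hypothesis class.

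# A APPENDIX: PROOFS

## A.1 HIDING ONE POINT FROM LOW-DEGREE POLYNOMIALS

For $u\in[0,1]^B$, let $\mu_u$ be the product distribution on $z\in\{0,1\}^B$ with $\Pr[z_i=0]=u_i$. Write $\mathbf 1$ for the all-ones point, and put $\ell(u)=\sum_i\min\{1,2u_i\}$.

**Lemma 6.** *Let $0\le k<\ell=\ell(u)$ and $\theta=\exp\big(-(\ell-k)^2/(4\ell)\big)$. Every polynomial $Q$ of degree at most $k$ satisfies*
$$\mu_u(\mathbf 1)\,|Q(\mathbf 1)|\le\theta\,\mathbb E_{\mu_u}|Q|.$$

*Proof.* If some $u_i=1$, the left side is zero. Otherwise,
$$\frac{\mathbb E_{\mu_u}|Q|}{\mu_u(\mathbf 1)}=\sum_z|Q(z)|\prod_{i:z_i=0}\frac{u_i}{1-u_i}$$
is nondecreasing in each $u_i$. Replacing $u_i$ by $\min\{u_i,1/2\}$ leaves $\ell$ unchanged, so we may assume that all $u_i\le1/2$.

Fix $t\in(0,1)$ and set
$$s_i=\frac{t}{1-u_i+u_it^2}.$$
Since $u_i(1+t)<1$, we have $0<s_i<1$. For complex $w$, define
$$\varphi_i(w,1)=\frac{w+s_i}{1+s_iw},\qquad\varphi_i(w,0)=w,\qquad G(w)=\mathbb E\Big[Q(z)\prod_{i=1}^B\varphi_i(w,z_i)\Big].$$
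The function $G$ is holomorphic in a neighborhood of the closed unit disc. It has three further properties.

1. On $|w|=1$ each $\varphi_i$ has modulus one, so $|G(w)|\le\mathbb E|Q|$.

2. At $w=0$ only $z=\mathbf 1$ contributes, so $G(0)=\mu_u(\mathbf 1)Q(\mathbf 1)\prod_is_i$.

3. $G$ vanishes to order at least $B-k$ at $w=-t$. Indeed,
$$\mathbb E\,\varphi_i(-t,z_i)=\frac{s_i(1-u_i+u_it^2)-t}{1-s_it}=0.$$
Each monomial of $Q$ omits at least $B-k$ coordinates. By independence, each omitted coordinate contributes a factor $\mathbb E\varphi_i(w,z_i)$.

Divide $G$ by $\big((w+t)/(1+tw)\big)^{B-k}$, which has modulus one on the unit circle. The maximum modulus principle gives $|G(0)|\le t^{B-k}\,\mathbb E|Q|$. Hence
$$\mu_u(\mathbf 1)|Q(\mathbf 1)|\le t^{-k}\prod_i(1-u_i+u_it^2)\cdot\mathbb E|Q|.$$
Put $t=e^{-v}$. Using $\sum_iu_i=\ell/2$ and $1-e^{-2v}\ge2v-2v^2$, the factor on the right is at most $\exp(-(\ell-k)v+\ell v^2)$. Take $v=(\ell-k)/(2\ell)$. $\square$

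**Lemma 7.** *In the setting of Lemma 6, suppose that $\theta\le1/2$. There is a function $\psi_u:\{0,1\}^B\to\mathbb R$ such that*

- *$\psi_u(\mathbf 1)=1$;*
- *$|\psi_u(z)|\le2\theta$ for every $z\ne\mathbf 1$;*
- *$\mathbb E_{\mu_u}[\psi_uQ]=0$ for every $Q$ of degree at most $k$.*

*Proof.* Move the term $z=\mathbf 1$ to the left side of Lemma 6. For $\deg Q\le k$ this gives
$$\mu_u(\mathbf 1)|Q(\mathbf 1)|\le2\theta\sum_{z\ne\mathbf 1}\mu_u(z)|Q(z)|.$$
The right side is a seminorm on all functions on the cube. By Hahn–Banach, the functional $Q\mapsto-\mu_u(\mathbf 1)Q(\mathbf 1)$ extends from the polynomials of degree at most $k$ to a functional $Q\mapsto\sum_zc(z)Q(z)$ dominated by this seminorm. Domination forces $c(\mathbf 1)=0$ and $|c(z)|\le2\theta\mu_u(z)$.

Set $\psi_u(\mathbf 1)=1$. For $z\ne\mathbf 1$, set $\psi_u(z)=c(z)/\mu_u(z)$, reading $0/0$ as $0$. $\square$

## A.2 THE LOWER BOUNDS

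Let $Y=\bigcup_iY_i$. For a dataset $S$, put $u_i(S)=|Y_i\setminus S|/M$. For a transversal $T=\{y_1,\dots,y_B\}$ with $y_i\in Y_i$, put $z_T(S)=(\mathbb 1[y_i\in S])_{i\le B}$.

Under either horizon, the events $x\notin D$ have nonpositive pairwise covariances. Therefore
$$\mathbb Eu_i(D)=q_i,\qquad\operatorname{Var}u_i(D)\le q_i(1-q_i)/M.\tag{5}$$

*Proof of Theorem 2.*

**Construction.** Put
$$L'=\ln\frac{16BM}{\epsilon},\qquad\delta=\frac{\epsilon}{2(1+BM)},\qquad\ell_0=\Lambda-\sqrt\Lambda-2.$$
Call $S$ *active* if $\ell(u(S))\ge\ell_0$. Every subset of an active set is active.

The hypothesis on $k$ implies $\Lambda\ge16L'$, and hence $\ell_0-k\ge2\sqrt{\Lambda L'}$. The function $(\ell-k)^2/\ell$ increases for $\ell>k$, and $\ell_0\le\Lambda$. So for every active $S$, the constant of Lemma 6 satisfies $\theta\le e^{-L'}\le\delta/4$.

For each vector $u$ arising from an active set, fix a function $\psi_u$ from Lemma 7. It satisfies $|\psi_u|\le\delta/2$ away from $\mathbf 1$. Let $a(S)=\delta(1+|S\cap Y|)$, which lies in $[\delta,\epsilon/2]$. Define
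$$g_T(S)=\begin{cases}\big(1-a(S)\big)\big(1-\psi_{u(S)}(z_T(S))\big)&\text{if }S\text{ is active},\\[2pt]0&\text{otherwise},\end{cases}$$
and
$$\bar g(S)=(1-a(S))\,\mathbb 1[S\text{ is active}].$$

**The function $g_T$ is a monotone risk function.** It vanishes if $S$ is inactive or contains $T$. In particular, teaching $T$ gives risk zero. On all other sets,
$$|g_T(S)-(1-a(S))|\le\delta/2.\tag{6}$$
Thus $g_T$ takes values in $[0,1]$.

Adding an input outside $Y$ changes nothing. Now let $S'=S\cup\{y\}$ with $y\in Y\setminus S$. If $S'$ is inactive or contains $T$, then $g_T(S')=0\le g_T(S)$. Otherwise (6) applies to both sets. Since $a(S')=a(S)+\delta$, we again get $g_T(S')\le g_T(S)$.

**The datamodels do not depend on $T$.** Partition the datasets into *cells* according to the pair $(S\setminus Y,\,u(S))$. Conditional on a cell, every symmetric scheme is uniform. On an inactive cell, $g_T=\bar g=0$.

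On an active cell, the sets $S\cap Y_i$ are independent uniform subsets of prescribed sizes, so $z_T(S)$ has law $\mu_u$. Let $|I|\le k$. The conditional expectation of $\mathbb 1[I\subseteq S]$ given $z_T(S)$ depends only on the coordinates $i$ with $I\cap Y_i\ne\emptyset$. It is therefore a polynomial of degree at most $k$ in $z_T(S)$. Lemma 7 gives
$$\mathbb E\big[(g_T(S)-\bar g(S))\,\mathbb 1[I\subseteq S]\ \big|\ \text{cell}\big]=0.\tag{7}$$
Hence all the functions $g_T$ have the same moments (3). The law of the teacher's output $T'$ does not depend on $T$.

**The teacher fails.** Choose $T$ uniformly among transversals, independently of $T'$ and $D$. For each fixed $S$, the vector $z_T(S)$ now has law $\mu_{u(S)}$. Since $\psi_u$ is orthogonal to constants, $\mathbb E_Tg_T(S)=\bar g(S)$. The teacher's risk, averaged over $T$, is therefore
$$\mathbb E\,\bar g(T'\cup D).\tag{8}$$

We have $q_i(1-q_i)\le\frac12\min\{1,2q_i\}$. By (5) and Cauchy–Schwarz,
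$$\mathbb E\,|\ell(u(D))-\Lambda|\le2\sum_i\sqrt{q_i(1-q_i)/M}\le\sqrt{2B\Lambda/M}\le\frac\epsilon2\sqrt\Lambda.$$
By Markov's inequality, $\ell(u(D))\ge\Lambda-\sqrt\Lambda$ with probability at least $1-\epsilon/2$. Adding at most $M$ inputs lowers $\ell$ by at most $2$, so on this event $T'\cup D$ is active. Thus (8) is at least $(1-\epsilon/2)^2\ge1-\epsilon$. Some transversal attains at least the average, which proves part 1.

**Version space learners.** Let $h_S$ be the binary hypothesis that agrees with $h^*$ exactly on $S$. Before training, draw $\tau$ uniformly from $[0,1)$ and use the class
$$\mathcal H_\tau=\{h^*\}\cup\{h_S:g_T(S)>\tau\}.$$
After training on $S$, the survivors are $h^*$ and the hypotheses $h_{S'}\in\mathcal H_\tau$ with $S'\supseteq S$. If $g_T(S)>\tau$, the worst survivor has risk $P(\mathcal X\setminus S)$. Otherwise, by monotonicity, only $h^*$ survives. The risk function is therefore
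$$f_T(S)=P(\mathcal X\setminus S)\,g_T(S).$$
The new factor is constant on cells, so by (7) the moments are again independent of $T$. Put $S=T'\cup D$. The teacher's average risk is
$$\mathbb E\big[P(\mathcal X\setminus S)\,\bar g(S)\big]\ \ge\ \mathbb EP(\mathcal X\setminus S)-\mathbb E[1-\bar g(S)]\ \ge\ \mathbb EP(\mathcal X\setminus S)-\epsilon.$$
This proves part 2. $\square$

*Proof of Theorem 3.* Now call $S$ active if $u_i(S)\ge1/2$ for all $i$. For such $u$, define
$$\psi_u(z)=\prod_{i:z_i=0}\Big(-\frac{1-u_i}{u_i}\Big).$$
Under $\mu_u$ this is a product of $B$ independent mean-zero factors, so it is orthogonal to all polynomials of degree at most $B-1$. Also $|\psi_u|\le1$ and $\psi_u(\mathbf 1)=1$.

On active sets put $g_T(S)=\frac12\big(1-\psi_{u(S)}(z_T(S))\big)$ and $\bar g(S)=\frac12$. On inactive sets let both be zero. Teaching $T$ gives risk zero, and the proofs of (7) and (8) apply unchanged.

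The teacher lowers each $u_i$ by at most $B/M\le\gamma/2$. By (5), Chebyshev's inequality and a union bound,
$$\Pr[\exists i:\ u_i(D)<q_i-\gamma/2]\le B/(M\gamma^2)\le\epsilon.$$
So (8) is at least $(1-\epsilon)/2$. $\square$

## A.3 THE REWEIGHTING TEACHER

Let $A\subseteq\mathcal X$, and let $r_x\ge0$ be given for $x\in A$. Put $\pi_x=r_x/(1+r_x)$. Define $\xi_x(S)=r_x$ if $x\in S$, and $\xi_x(S)=-1$ otherwise. Write $r^I=\prod_{x\in I}r_x$ and $\xi_I=\prod_{x\in I}\xi_x$. For $d\ge0$, the kernel
$$K_{A,d}=\sum_{I\subseteq A,\ |I|\le d}\xi_I$$
has degree at most $d$.

**Lemma 8.** *Suppose that a scheme $\nu$ satisfies $\nu(A\setminus S=I)\le r^I\,\nu(A\subseteq S)$ for all $I\subseteq A$. Let $J$ be a sum of independent Bernoulli variables with means $\pi_x$, $x\in A$. Under the distribution proportional to $K_{A,d}^2\,\nu$, the event $A\subseteq S$ has probability at least $\Pr[J\le d]$.*

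*Proof.* Let $\mu$ omit each $x\in A$ independently with probability $\pi_x$. Then $\mathbb E_\mu\xi_x=0$ and $\mathbb E_\mu\xi_x^2=r_x$, so
$$\mathbb E_\mu K_{A,d}^2=Z:=\sum_{I\subseteq A,\,|I|\le d}r^I.$$
On the event $A\subseteq S$ we also have $K_{A,d}=Z$. The hypothesis on $\nu$ holds with equality for $\mu$, and therefore
$$\mathbb E_\nu K_{A,d}^2\le\frac{\nu(A\subseteq S)}{\mu(A\subseteq S)}\,Z.$$
The reweighted probability is thus at least $Z\,\mu(A\subseteq S)$, which equals $\Pr[J\le d]$. $\square$

*Proof of Theorem 4.* We treat the fixed horizon first. Partition $\mathcal X$ into *classes*, the maximal sets of inputs of equal mass. For a class $c$, let $N_c=|c|$ and $b_c=|T\cap c|$, and let $q_c$ be the common value of $q_x$ on $c$.

Let $U_c=|c\setminus(T\cup D)|$ and $U=(U_c)_c$. Let $\nu_U$ be uniform on the datasets that omit exactly $U_c$ inputs from each class $c$. This scheme is symmetric. Conditional on $U$, the set $T\cup D$ is uniform among those datasets that contain $T$, again by symmetry. Hence
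$$F(T)=\mathbb E_U\,\mathbb E_{\nu_U}[f(S)\mid T\subseteq S].$$
The law of $U$ is known to the teacher. We construct nonnegative polynomials $W_U$ on the support of $\nu_U$, of degree at most $k$, and set
$$\widehat F(T)=\mathbb E_U\,\frac{\mathbb E_{\nu_U}[W_Uf]}{\mathbb E_{\nu_U}[W_U]}.$$
If $k\ge|T|$, the choice $W_U=\mathbb 1[T\subseteq S]$ gives $\widehat F(T)=F(T)$. From now on, assume that $k$ is at least the second term in (4).

**Choice of the weight.** Divide the classes that meet $T$ into three types.

1. If $q_c\ge1/2$, use the factor $\mathbb 1[T\cap c\subseteq S]$. Let $T_1$ be the part of $T$ in these classes. These factors have total degree $|T_1|$.

2. If $q_c<1/2$ and $N_c<2b_c$, use the factor
$$\prod_{j=1}^{U_c}\Big(1-\frac{|(T\cap c)\setminus S|}{j}\Big).$$
On the support of $\nu_U$ it equals $\mathbb 1[T\cap c\subseteq S]$. These factors have total degree at most $V$, the sum of $U_c$ over classes of this type.

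3. Let $A$ be the part of $T$ in the remaining classes. For $x\in A\cap c$ put
$$r_x=\frac{U_c}{N_c-b_c-U_c+1},\qquad\text{so that}\qquad\pi_x=\frac{U_c}{N_c-b_c+1}.$$
Use the factor $K_{A,d}^2$, where $d=\lfloor(k-|T_1|-V)/2\rfloor$.

Let $W_U$ be the product of these factors if $d\ge0$, and let $W_U=1$ otherwise.

**The error for a fixed $U$.** The classes are independent under $\nu_U$. In a class of the third type, compare the probability of omitting exactly a specified $j$-subset of $T\cap c$ with the probability of omitting none of $T\cap c$. The ratio is
$$\binom{N_c-b_c}{U_c-j}\Big/\binom{N_c-b_c}{U_c}\le r_x^{\,j}.$$
So Lemma 8 applies when $d\ge0$. The first two types of factor force the rest of $T$ into $S$. After reweighting by $W_U$, the event $T\subseteq S$ therefore has probability at least $\Pr[J\le d\mid U]$.

On that event $W_U$ is constant, so the conditional law of $S$ is unchanged. As $f$ takes values in $[0,1]$, the error for this $U$ is at most $\Pr[J>d\mid U]$. This bound is trivial when $d<0$.

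Put $\lambda=\sum_{x\in T\setminus T_1}q_x$, so that $\Lambda(T)=|T_1|+2\lambda$. Put also $y=(k-\Lambda(T))/2$. Averaging over $U$ gives
$$|\widehat F(T)-F(T)|\le\Pr[J+V/2>\lambda+y].\tag{9}$$

**The tail bound.** We can write
$$\sum_{x\in A}\pi_x+V=\sum_{x\notin T}\omega_x\,\mathbb 1[x\notin D].$$
Here $\omega_x=1$ in classes of the second type, $\omega_x=b_c/(N_c-b_c+1)$ in classes of the third type, and $\omega_x=0$ elsewhere. The definitions of the types give $0\le\omega_x\le1$ and $\sum_{x\notin T}\omega_xq_x\le\lambda$.

For every set $I$,
$$\Pr[I\cap D=\emptyset]=(1-P(I))^n\le\prod_{x\in I}q_x.$$
Let $0\le s\le1/2$ and $\sigma=e^s-1$. We first condition on $D$, and then expand the product and apply the last inequality:
$$\mathbb Ee^{s(J+V/2)}\le\mathbb E\prod_{x\notin T}\Big(1+(e^{\sigma\omega_x}-1)\mathbb 1[x\notin D]\Big)\le\prod_{x\notin T}\big(1+(e^{\sigma\omega_x}-1)q_x\big)\le e^{\lambda(e^\sigma-1)}.$$
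We also have $e^\sigma-1\le s+2s^2$. Indeed, $(e^{e^s-1}-1-s)/s^2$ has nonnegative Taylor coefficients and is below $2$ at $s=1/2$.

Take $s=\min\{1/2,\,y/(4\lambda)\}$, with $s=1/2$ if $\lambda=0$. The right side of (9) is then at most
$$\exp\big(-\min\{y/4,\ y^2/(8\lambda)\}\big).$$
By (4), $y\ge4L$ and $y^2\ge4\Lambda(T)L\ge8\lambda L$. The error is therefore at most $e^{-L}=\epsilon/2$.

For uniform $P$ there is one class, and $\nu_U$ is uniform on the subsets of one size.

**The Poisson horizon.** Let $\nu$ be the law of $D$. By independence, $F(T)=\mathbb E_\nu[f\mid T\subseteq S]$, which settles the case $k\ge|T|$. Otherwise take
$$A=T\setminus T_1,\qquad r_x=\frac{q_x}{1-q_x},\qquad d=\Big\lfloor\frac{k-|T_1|}2\Big\rfloor,\qquad W=\mathbb 1[T_1\subseteq S]\,K_{A,d}^2.$$
Lemma 8 gives (9) with $V=0$ and $\pi_x=q_x$. Since $\mathbb Ee^{sJ}\le e^{\lambda\sigma}$, the same tail bound applies. $\square$

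*Proof of Theorem 1.* Every set of size at most $B$ has load at most $\Lambda$, so part 1 follows from Theorem 4.

For part 2, apply Theorem 2 with $M=\lceil8B/\epsilon^2\rceil\le9B/\epsilon^2$. Then $\ln(16BM/\epsilon)\le3\ln(6B/\epsilon)$, and $4\sqrt3<7$.

Part 3 is Theorem 3 with $\gamma=q-1/2$. $\square$

## A.4 THE SUBSTITUTION TEACHER

*Proof of Theorem 5.* Use $r_x=r=q/p$ for every input. Under the law of $D$, the functions $\xi_I$ form an orthogonal basis with $\mathbb E\xi_I^2=r^{|I|}$. Also $\mathbb E\xi_I(T\cup D)=r^{|I|}\,\mathbb 1[I\subseteq T]$. Expanding $f$ in this basis gives
$$F_k(T)=\mathbb E[fK_{T,k}],\qquad F(T)=\mathbb E[fK_{T,|T|}].\tag{10}$$

**Location of $\kappa$.** The function $\phi$ is positive on $(0,\kappa)$, and is negative and decreasing on $(\kappa,1]$. With $v=1-2q$,
$$\phi(2q)=-(1-v)\ln(1+v)-v\ln v>-(1-v)v+v(1-v)=0.$$
For $\beta=4pq$, direct substitution gives
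$$\phi(\beta)=-2\Big[\beta\ln\frac{\beta}{2q}+(1-\beta)\ln\frac{1-\beta}{1-2q}\Big]\le0,$$
because the bracket is a relative entropy. Thus $2q<\kappa\le4pq$. As $q\to0$, the equation $\phi(\kappa)=0$ reads $\ln(e/\kappa)=\ln(1/q)+o(1)$. Hence $\kappa/q\to e$.

**Part 1.** By (10) and Cauchy–Schwarz, every $T$ with $|T|\le B$ satisfies
$$|F(T)-F_k(T)|^2\le\sum_{j>k}\binom Bjr^j\le\sum_{j>k}e^{B\phi(j/B)}\le Be^{B\phi(\alpha)}.$$
This is $e^{-\Omega(B)}$ for $\alpha>\kappa$.

**Part 2.** Fix disjoint sets $T^*$ and $T^\circ$ of size $B$, and write $K=K_{T^\circ,k}$. For complex $z$, put $b=q(1-z)$. By independence,
$$\mathbb E\big[K(D)\,z^{|T^\circ\setminus D|}\big]=\sum_{j\le k}\binom Bjb^j(1-b)^{B-j}.$$
Differentiate in $z$. For $|z|=1$, the derivative of the left side has modulus at most $B\,\mathbb E|K|$. It follows that
$$\mathbb E|K|\ge q\binom{B-1}k|b|^k\,|1-b|^{B-1-k}.$$
Since $\alpha<\kappa\le4pq$, we can choose $z$ on the unit circle with $|1-z|^2=\alpha/(pq)$. Then $|b|^2=\alpha r$ and $|1-b|^2=1-\alpha$. Stirling's formula gives
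$$\mathbb E|K|\ge\exp\big(B\phi(\alpha)/2-O(\log B)\big)=e^{\Omega(B)}.$$

Consider the learner
$$f(S)=(1-\epsilon)\,\mathbb 1[T^*\not\subseteq S]+\epsilon\,\mathbb 1[K(S)<0].$$
It has $F(T^*)\le\epsilon$. With $j=|T\cap T^*|$, the first summand contributes
$$(1-\epsilon)\Big(1-p^B\sum_{i\le k}\binom jir^i\Big)\in[0,1]$$
to $F_k(T)$.

The second summand depends only on $S\cap T^\circ$. It contributes $\epsilon\,\mathbb E\big[\mathbb 1[K<0]\,K_{T\cap T^\circ,k}\big]$, which by Cauchy–Schwarz has absolute value at most $p^{-|T\cap T^\circ|/2}$. At $T=T^\circ$, since $\mathbb EK=1$, this contribution equals
$$\epsilon\,(1-\mathbb E|K|)/2\le-e^{\Omega(B)}.$$
Every minimizer $T'$ of $F_k$ must therefore contain $\Omega(B)$ inputs of $T^\circ$. As $|T'|\le B$, it omits $\Omega(B)$ inputs of $T^*$. For large $B$ we conclude that
$$F(T')\ge(1-\epsilon)\big(1-p^{\Omega(B)}\big)\ge1-2\epsilon.\qquad\square$$
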